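# Statistical Limits of Inference for Day-to-Day Traffic Dynamics at Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference for day-to-day route choice relies on variation in travel costs, yet a large network near a stable equilibrium generates very little of it. This paper determines what can still be learned. We consider $N$ heterogeneous commuters with exponentially smoothed beliefs, logit choices and individual route preferences, on any fixed network with endogenous congestion and smooth, symmetric costs. Their parameters follow an unknown distribution on a compact set. The system starts at a stable equilibrium and is observed for $T$ days, with $T$ at most polynomial in $N$. Identifiers are reshuffled every $L$ days.

Without external shocks, and up to logarithmic factors, $(N/L)^{k-1}$ days are necessary and sufficient to estimate the $k$th-order response of demand to a toll consistently over all stable populations. Full tracking thus lowers the requirement from $N^{k-1}$ days to $N^{1-1/k}$. Between successive thresholds, and for $L$ at least polylogarithmic, we characterize all continuous features of the population that can be estimated consistently. If $L\le N^{1-\delta}$, no polynomial horizon suffices even for the mean learning rate. We also give the thresholds under polynomially small external shocks.

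## 1. Introduction

Day-to-day models explain traffic equilibrium as the outcome of learning (Horowitz, 1984; Cantarella and Cascetta, 1995; Watling, 1999). Their forward behavior in large populations is well understood: near a stable equilibrium, the route shares of $N$ commuters fluctuate on the scale $N^{-1/2}$ (Davis and Nihan, 1993; Hazelton and Watling, 2004). This creates a difficulty for the inverse problem. A larger population supplies more choices, but it also removes the cost variation to which those choices respond.

Bayesian inference for these models was developed by Parry and Hazelton (2013) and Hazelton and Parry (2016). The closest work is Wu et al. (2026), who prove identifiability and consistency for homogeneous commuters. They treat costs as exogenous and, for consistency, assume that costs remain persistently informative. They also introduce a hierarchical model and find in simulation that daily anonymization leads to underestimated dispersion. Identification of the population distribution is left open, both with and without anonymization.

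Results in neighboring areas do not settle the question. Fox et al. (2012) identify the moments of random logit coefficients from exact derivatives of demand. Hong and Kim (2026) and Liao et al. (2026) estimate finite-dimensional preferences from equilibrium observations. Moon and Newey (2026) study the bias of individual demand estimates when prices are formed in a large market. Vinayak et al. (2019) obtain optimal rates for a population of independent binomial parameters. In our setting, the population being estimated generates its own regressors, their variation vanishes with $N$, and its members are repeatedly relabeled.

This paper shows that one quantity governs the problem. If costs fluctuate on the scale $\varepsilon$ and identifiers last $L$ days, the information about $k$th-order heterogeneity is

$$
\mathcal I_k=NT\varepsilon^2\,(L\varepsilon^2)^{k-1}. \tag{1}
$$

For commuters with individual route preferences, observed over a polynomial horizon from a stable equilibrium, we obtain the following results.

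- *Characterization of learnable behavior.* Suppose $L$ and $\mathcal I_K$ are large and $\mathcal I_{K+1}$ is small, each by a power of $\log N$. A continuous feature of the population can then be estimated consistently if and only if it is determined by an explicit summary involving $K$ moments of cost sensitivity.
- *Sharp cost of anonymization.* For every identifier lifetime, including one day, $\mathcal I_k$ determines up to logarithmic factors whether the $k$th-order toll response can be learned.
- *Endogenous excitation.* No excitation or rank condition is imposed on the costs. The required variation is derived from the randomness of the commuters' own choices.

Several tools are borrowed. Moment-matching lower bounds appear in Lepski et al. (1999). Kong and Valiant (2017) use Chebyshev nodes and the relation between $K$ moments and Wasserstein accuracy $1/K$. Kong et al. (2020) multiply independent small-sample regression estimates, and our regression weights adapt the construction of Deshpande et al. (2018). The main work here is to obtain matching bounds in the presence of congestion feedback and reshuffling.

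Section 2 gives the model, the estimator and the characterization. Section 3 treats tolls and heterogeneity, and Section 4 concludes. All proofs are in Appendix A.

## 2. Model and Estimation

### 2.1 Individual choice model

The routes $1,\dots,M$ are partitioned into sets $R_w$, one for each origin-destination (OD) pair $w$. Each set contains at least two routes, and its routes have distinct link-incidence vectors $a_i$. Alternative $0$ means not traveling, with $a_0=0$. We use orthonormal coordinates on the span of the $a_i$, so that they span $\mathbb R^d$.

Let $X_t^n$ be the choice of commuter $n$ on day $t$. The load per capita and the cost vector are

$$
z_t=\frac1N\sum_{n=1}^N a_{X_t^n},\qquad c_t=\mathcal C(z_t)+\sigma\zeta_t .
$$

Route $i$ costs $\langle a_i,c_t\rangle$. The map $\mathcal C$ is twice continuously differentiable with symmetric Jacobian, as it is for smooth separable link costs. The $\zeta_t$ are independent standard Gaussian shocks, and $\sigma=0$ is allowed.

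A commuter has an OD pair $w$, a non-travel probability $\rho$, route preferences $\alpha_i$, a learning rate $\eta$ and a cost sensitivity $\theta$. Her perceived cost follows

$$
V_{t+1}=(1-\eta)V_t+\eta c_t .
$$

She travels with probability $1-\rho$, and then chooses $i\in R_w$ with probability proportional to $\exp(\alpha_i-\theta\langle a_i,V_t\rangle)$. Choices are independent given the past. Parameters are drawn once, independently across commuters. This is the hierarchical model of Wu et al. (2026), with endogenous costs, route preferences and a nonparametric population distribution.

Let $c^*$ be the cost at the stochastic user equilibrium of the population distribution. All commuters start from $V_1=c^*$. We replace $(w,\rho,\alpha)$ by the vector $p$ of the commuter's choice probabilities at $V=c^*$. Her choice distribution on day $t$ is then $Q_p(\theta(V_t-c^*))$, where $Q_p(y)(0)=p(0)$ and

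$$
Q_p(y)(i)=(1-p(0))\,\frac{p(i)e^{-\langle a_i,y\rangle}}{\sum_{m\ge1}p(m)e^{-\langle a_m,y\rangle}},\qquad i\ge1 .
$$

A *type* is a point $(p,\eta,\theta)$ of

$$
\Theta=\Big(\bigcup_w\mathcal P_w\Big)\times[\eta_{\min},\eta_{\max}]\times[\theta_{\min},\theta_{\max}].
$$

Here $0<\eta_{\min}<\eta_{\max}<1$ and $0<\theta_{\min}<\theta_{\max}$. The set $\mathcal P_w$ consists of the distributions on $\{0\}\cup R_w$ whose entries are all at least a fixed $\kappa\in(0,1/(M+1))$.

A *population* is a probability measure $\mu$ on $\Theta$. Its equilibrium is $z^*=\int\sum_i p(i)a_i\,d\mu$ and $c^*=\mathcal C(z^*)$. Populations form a compact space under the Wasserstein-1 distance $d_W$.

Put $\tilde a_0=0$ and $\tilde a_i=a_i-\sum_m p(m)a_m/(1-p(0))$ for $i\ge1$. Let $S(p)=\sum_i p(i)\tilde a_i\tilde a_i^\top$.

**Definition 1 (Stability).** A population is *stable* if every OD pair has positive mass, $G=\mathcal C'(z^*)$ is positive definite, and

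$$
G^{1/2}\Big(\int\frac{\theta\eta}{2-\eta}\,S(p)\,d\mu\Big)G^{1/2}\prec I. \tag{2}
$$

For homogeneous commuters, (2) is the usual local stability condition for Horowitz dynamics. The stable populations form an open set, which we assume is nonempty.

### 2.2 Observation model

The days $1,\dots,T$ are divided into consecutive blocks of length $L$, the last possibly shorter. The analyst observes all costs and, for each block, the unordered collection of the $N$ choice sequences. Thus $L=1$ gives anonymous daily counts, and $L=T$ gives full tracking. The network, $\mathcal C$, $\Theta$ and $\sigma$ are known.

The following assumption holds throughout.

**Assumption 1 (Scaling).** The network, $\mathcal C$ and $\Theta$ are fixed as $N\to\infty$. For some fixed $A\ge2$, we have $1\le L\le T\le N^A$ and $0\le\sigma\le N^{-1/A}$.

Write $\ell=\log N$ and $\varepsilon^2=N^{-1}+\sigma^2$, and define $\mathcal I_k$ by (1). When $\sigma=0$,

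$$
\mathcal I_k=T\,(L/N)^{k-1}.
$$

**Definition 2 (Learnability).** A functional $\Psi$ of stable populations is *learnable* if one sequence of estimators converges in probability to $\Psi(\mu)$ under every stable $\mu$.

**Definition 3 ($K$-summary).** For $K\ge1$, populations $\mu$ and $\mu'$ have the same *$K$-summary* if they give $p$ the same distribution and

$$
\int\theta^j g(p,\eta)\,d\mu=\int\theta^j g(p,\eta)\,d\mu',\qquad j=1,\dots,K,
$$

for every continuous $g$. We write $[\mu]_K$ for the set of such $\mu'$.

The set $[\mu]_K$ is compact. If $\mu$ is stable, so is every member of $[\mu]_K$.

### 2.3 Estimation algorithm

When $L\varepsilon^2$ is small, one block says almost nothing about the sensitivity of any one commuter. We therefore construct noisy but nearly unbiased individual estimates, multiply them, and average over the population.

Fix $K$. Let $J=\lceil\ell^2\rceil$ and $\Delta=\lceil\ell^{b_0}\rceil$, where $b_0=b_0(K)$ is given by Lemma 2. Put $u_t=(c_t-c_1)/\varepsilon$. Let $f_t$ be the vector of all monomials of degree at most $K$ in the coordinates of $u_{t-1},\dots,u_{t-J}$.

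A *window* is an interval of $h\ge2\Delta^4\ell^2$ days after day $2J$. A *target* is a vector $v$ supported on the monomials of a single degree $j$. Starting from $v_t=v$ on the first day of the window, set

$$
\gamma=\frac{\Delta\ell^2}{h},\qquad
\omega_t=\gamma\langle f_t,v_t\rangle\mathbf 1\{|f_t|^2\le\Delta\},\qquad
v_{t+1}=v_t-\omega_tf_t . \tag{3}
$$

For an alternative $i$, define

$$
Y^n=\varepsilon^{-j}\sum_{t\in\text{window}}\omega_t\mathbf 1\{X_t^n=i\}. \tag{4}
$$

If $v$ selects the constant monomial, $Y^n$ estimates $p^n(i)$. If $v$ selects a coordinate of $u_{t-l}$, it estimates that coordinate of

$$
B_{i,l}=-\theta\eta(1-\eta)^{l-1}p(i)\tilde a_i .
$$

A *test function* is a product of coordinates of $p$ and at most $K$ coordinates of the vectors $B_{i,l}$. For a test function $g$ with $r$ factors, place $r$ disjoint windows of length $\lfloor L/(2r)\rfloor$ in the second half of each complete block. Estimate one factor on each window, multiply the estimates, and average over identifiers and blocks. Call the result $\hat g$. If the windows are too short or a required lag exceeds $J$, put $\hat g=0$.

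Enumerate the test functions as $g_1,g_2,\dots$. The estimator $\hat\mu$ minimizes

$$
\sum_{m\ge1}2^{-m}\min\Big\{1,\Big|\hat g_m-\int g_m\,d\nu\Big|\Big\} \tag{5}
$$

over a finite $1/N$-net of populations $\nu$.

### 2.4 Theoretical results

#### 2.4.1 Consistency

**Theorem 1.** For each $K\ge1$ there is $b=b(K)$ with the following property. If $L\ge\ell^b$ and $\mathcal I_K\ge\ell^b$, then $d_W(\hat\mu,[\mu]_K)\to0$ in probability under every stable $\mu$.

#### 2.4.2 Indistinguishability

Let $P_\mu$ denote the distribution of the data. The next result holds for every identifier lifetime.

**Theorem 2.** Fix $K\ge1$ and suppose $\mathcal I_{K+1}\le\ell^{-8K-9}$. Let $\mu,\mu'$ be stable populations with the same $K$-summary. For every $\delta>0$ there are stable, finitely supported populations $\nu,\nu'$, not depending on $N$, such that

$$
d_W(\nu,\mu)<\delta,\qquad d_W(\nu',\mu')<\delta,\qquad
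\limsup_{N\to\infty}\mathrm{TV}(P_\nu,P_{\nu'})<1 .
$$

The two theorems combine into the main result.

**Theorem 3.** Fix $K\ge1$ and suppose

$$
L\ge\ell^{b(K)},\qquad \mathcal I_K\ge\ell^{b(K)},\qquad \mathcal I_{K+1}\le\ell^{-8K-9}.
$$

A continuous real functional of stable populations is learnable if and only if it depends on the population only through its $K$-summary. The "if" direction needs only the first two conditions, and the "only if" direction needs only the third.

For example, take $\sigma=0$, $L\asymp N^{s}$ and $T\asymp N^{\tau}$, with $0<s<1$ and $\tau\ge s$. If $\tau/(1-s)$ is not an integer, Theorem 3 applies with $K=\lceil\tau/(1-s)\rceil$.

The impossibility statements concern estimators that are valid for all stable populations. A restricted family can be easier. In particular, if route preferences are excluded and equilibrium route costs differ, then $p$ itself reveals $\theta$ through the logit formula. With route preferences, sensitivity must be inferred from reactions to changing costs.

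## 3. Model Implications

### 3.1 Response to tolls

If costs, including tolls, are held at $c^*+y$, expected route shares converge to

$$
F_\mu(y)=\int Q_p(\theta y)\,d\mu .
$$

This demand function and $\mathcal C$ determine the tolled equilibrium. We call $D^kF_\mu(0)$ the *$k$th-order toll response*.

**Theorem 4.** For each $k\ge1$ there is $b'=b'(k)$ such that the following hold for every $L$.

1. If $T\ge\ell^{b'}$ and $\mathcal I_k\ge\ell^{b'}$, the $k$th-order toll response is learnable.
2. If $k\ge2$ and $\mathcal I_k\le\ell^{-b'}$, it is not learnable.

Table 1 shows the resulting horizons.

| Order | Daily anonymization | Identifiers lasting $L$ days | Full tracking |
|---|---|---|---|
| $1$ | $1$ | $1$ | $1$ |
| $2$ | $N$ | $N/L$ | $N^{1/2}$ |
| $k$ | $N^{k-1}$ | $(N/L)^{k-1}$ | $N^{1-1/k}$ |

*Table 1: Threshold for $T$ when $\sigma=0$, up to logarithmic factors and subject to $T\ge L$.*

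### 3.2 User heterogeneity

Call a radius $r$ *attainable* if some estimator is within Wasserstein distance $r$ of $\mu$, with probability tending to one, under every stable $\mu$.

**Proposition 1.**

1. For $k\ge2$, the moment $\int\theta^k d\mu$ is learnable if $L,\mathcal I_k\ge\ell^{b(k)}$. It is not learnable if $\mathcal I_k\le\ell^{-8k-1}$.
2. Under the three conditions of Theorem 3, the infimum of attainable radii lies between $c/K$ and $C/K$, where $c,C>0$ do not depend on $K$.
3. If $L\varepsilon^2\ge N^{-o(1)}$, the whole population distribution is learnable. If $L\varepsilon^2\le N^{-\delta}$ for some $\delta>0$, then $\int\eta\,d\mu$ is not learnable, whatever the exponent $A$ in Assumption 1.

The $1$-summary already contains the entire distribution of learning rates *weighted by cost sensitivity*. The last statement shows that removing these weights can be impossible over every polynomial horizon.

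## 4. Conclusion

Traffic at a stable equilibrium reveals behavioral heterogeneity one moment at a time. Without external shocks, each further moment of cost sensitivity multiplies the required horizon by about $N/L$. Anonymous counts therefore suffice to learn the first-order effect of a toll quickly, while its curvature requires a much longer record or longer-lived identifiers. Formula (1) also quantifies a substitute for tracking: small random cost perturbations increase $\varepsilon$ and lower every threshold beyond the first.

Several questions remain. The logarithmic gaps around the thresholds have not been closed. For very short identifier lifetimes, Theorem 4 settles the toll response, but we do not characterize all learnable functionals. Unstable equilibria and large disruptions fall outside the analysis.

## Appendix A. Proof of Main Results

All statements are for large $N$, and constants $c,C$ do not depend on $N$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $N$. Polynomially many such events can be intersected when the bounds are uniform. Unless stated otherwise, the exponent in $\ell^{O(1)}$ depends only on $K$. By Assumption 1,

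$$
N^{-1/2}\le\varepsilon\le2N^{-1/A}.
$$

Given the $N$ types, let $\mu_N$ be their empirical distribution and let $\bar z_N=\int\sum_ip(i)a_i\,d\mu_N$. A sequence of lists of types is *regular for $\mu$* if $\mu_N\to\mu$ and, eventually, $|\bar z_N-z^*|\le\ell/\sqrt N$. Independent samples from $\mu$ are almost surely regular, by the strong law, Hoeffding's inequality and the Borel–Cantelli lemma.

Write $x_t=c_t-c^*$, with $x_t=0$ for $t\le0$. Then $V_t^n-c^*=D_t(\eta^n)$, where

$$
D_t(\eta)=\sum_{j\ge1}\eta(1-\eta)^{j-1}x_{t-j}.
$$

Let $q_t^n=Q_{p^n}(\theta^nD_t(\eta^n))$. Derivatives of $Q_p$ of any fixed order are bounded uniformly in $p$ and $y\in\mathbb R^d$. Also, $\nabla Q_p(0)(i)=-p(i)\tilde a_i$ and $\sum_ip(i)\tilde a_i=0$.

### Proof for Theorem 1.

We condition on a regular sequence of types for a stable $\mu$. The first lemma is a quantitative version of the linear approximation of Davis and Nihan (1993).

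**Lemma 1.** There are matrices $\Gamma_j$ with $\|\Gamma_j\|\le Ce^{-cj}$, a deterministic vector $u^\circ$ with $|u^\circ|\le C\ell$, and i.i.d. centered vectors $e_t$, all depending on $N$, such that w.o.p.

$$
\max_{t\le T}|x_t|\le C\varepsilon\ell,\qquad
\max_{J<t\le T}\Big|\frac{x_t}{\varepsilon}-u^\circ-\sum_{j=0}^{J-1}\Gamma_je_{t-j}\Big|\le\varepsilon^{1/3}. \tag{6}
$$

The convolution inverse of $(\Gamma_j)$ obeys the same exponential bound. Every subsequence of $N$ has a further subsequence along which all moments of $e_1$ converge to those of a nondegenerate Gaussian.

*Proof for Lemma 1.* Define

$$
H_j=\int\theta\eta(1-\eta)^{j-1}S(p)\,d\mu_N,\qquad H(s)=\sum_{j\ge1}H_js^j .
$$

Define $H^\mu(s)$ in the same way from $\mu$. For complex $|s|\le1$,

$$
\operatorname{Re}\frac{\eta s}{1-(1-\eta)s}\ge-\frac{\eta}{2-\eta},
$$

because this Möbius map sends the unit disc onto the disc with real diameter $[-\eta/(2-\eta),1]$. By (2), the Hermitian part of $I+G^{1/2}H^\mu(s)G^{1/2}$ is positive definite. Hence $I+GH^\mu(s)$ is invertible on the closed unit disc, and so on a slightly larger one.

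Since $\eta\ge\eta_{\min}$, the larger disc can be chosen so that $H\to H^\mu$ uniformly on it. Cauchy's estimate then gives

$$
(I+GH(s))^{-1}=\sum_{j\ge0}\Gamma_js^j,\qquad \|\Gamma_j\|\le Ce^{-cj}.
$$

The convolution inverse is $(I,GH_1,GH_2,\dots)$.

Let $\xi_t$ be $z_t$ minus its conditional mean given the past. By Hoeffding's inequality and Gaussian tails, w.o.p. $|\xi_t|\le\ell/\sqrt N$ and $|\zeta_t|\le\ell$ for all $t\le T$. Put $m_t=\max_{s\le t}|x_s|$. On this event, Taylor expansion of $Q_p$ and $\mathcal C$ gives

$$
x_t+G\sum_{j\ge1}H_jx_{t-j}
=G(\bar z_N-z^*)+G\xi_t+\sigma\zeta_t+O(m_{t-1}^2+\varepsilon^2\ell^2). \tag{7}
$$

Convolving with $\Gamma$ yields $m_t\le C_1\varepsilon\ell+C_2m_{t-1}^2$. Since $m_0=0$ and $\varepsilon\ell\to0$, induction gives $m_T\le2C_1\varepsilon\ell$.

Generate each $X_t^n$ by applying the inverse distribution function of $q_t^n$ to a fresh uniform variable. Let $\tilde X_t^n$ use the same variable with $p^n$. Put

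$$
\tilde\xi_t=\frac1N\sum_na_{\tilde X_t^n}-\bar z_N,\qquad
e_t=\frac{G\tilde\xi_t+\sigma\zeta_t}{\varepsilon}.
$$

The $e_t$ are i.i.d. When $m_{t-1}\le C\varepsilon\ell$, the choices $X_t^n$ and $\tilde X_t^n$ differ with conditional probability $O(\varepsilon\ell)$. Bernstein's inequality therefore gives, w.o.p.,

$$
|\xi_t-\tilde\xi_t|\le C\big(\ell\sqrt{\varepsilon\ell/N}+\ell^2/N\big)=o(\varepsilon^{4/3}).
$$

Substitute this into (7), convolve with $\Gamma$, and discard lags of at least $J$. This proves (6), with $u^\circ=\sum_j\Gamma_jG(\bar z_N-z^*)/\varepsilon$.

Finally, for $p\in\mathcal P_w$,

$$
\operatorname{Var}_p\langle y,a_X\rangle\ge\kappa^2\sum_{i\in R_w}\langle y,a_i\rangle^2 .
$$

Every OD pair has positive mass and the $a_i$ span $\mathbb R^d$. Thus $cI\preceq\operatorname{Cov}(e_1)\preceq CI$. The vectors $e_1$ are uniformly sub-Gaussian, so the Lindeberg central limit theorem gives the last claim. $\blacksquare$

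Next we show that these fluctuations excite all polynomial features.

**Lemma 2.** There is $b_0=b_0(K)$ such that, w.o.p., $|f_t|^2\le\Delta$ for $2J<t\le T$, and $\sum_t f_tf_t^\top\succeq I$ on every interval of $\Delta$ days in $(2J,T]$.

*Proof for Lemma 2.* There are $\ell^{O(1)}$ monomials, so the first claim follows from (6).

For a polynomial $P$ of degree at most $K$ in $dJ$ variables, let $|P|$ be the Euclidean norm of its coefficients. We use two facts.

(a) An affine substitution with coefficients bounded by $\ell^{O(1)}$ increases $|P|$ by at most a factor $\ell^{O(1)}$. This follows by expanding each monomial.

(b) We have $\mathbb E\,P(e_1,\dots,e_J)^2\ge\ell^{-O(1)}|P|^2$.

To prove (b), apply Gram–Schmidt to the monomials of degree at most $K$ in $e_1$, ordered by degree. By the last claim of Lemma 1, the resulting orthonormal polynomials have bounded coefficients. Their products over $e_1,\dots,e_J$ of total degree at most $K$ form an orthonormal basis of our polynomial space. Each product has at most $K$ nonconstant factors, and hence bounded coefficient norm. Expanding $P$ in this basis and applying Cauchy–Schwarz proves (b).

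Let $u'_t=\sum_{j<J}\Gamma_je_{t-j}$, and form $f'_t$ from $u'$ as $f_t$ is formed from $u$. We have

$$
(u'_{t-J},\dots,u'_{t-1})=\mathbf\Gamma\,(e_{t-J},\dots,e_{t-1})+y .
$$

Here $\mathbf\Gamma$ is block triangular Toeplitz, and both it and its inverse have bounded norm. The vector $y$ depends only on earlier innovations and satisfies $\mathbb E|y|^2\le CJ$. Hence $|y|\le\ell^2$ with probability at least $1/2$. Conditioning on $y$, and applying (b) together with (a) for the inverse substitution, gives

$$
\mathbb E f'_tf_t'^\top\succeq\ell^{-b_1}I
$$

for some $b_1=b_1(K)$.

The sequence $f'_t$ is stationary and $2J$-dependent, with $\mathbb E|f'_t|^4\le\ell^{O(1)}$. An average of $h_0$ consecutive matrices $f'_tf_t'^\top$ therefore has mean squared Frobenius error at most $\ell^{O(1)}/h_0$. For a suitable $h_0=\ell^{O(1)}$, this average dominates $\frac12\ell^{-b_1}I$ with probability at least $1/2$.

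An interval of $J(h_0+2J)$ days contains $J$ independent such averages. The probability that all of them fail is at most $2^{-J}$. Thus w.o.p. $\sum f'_tf_t'^\top\succeq\frac12\ell^{-b_1}I$ on every interval of this length.

By (6), for $s>J$,

$$
u_s=u'_s+(u^\circ-x_1/\varepsilon)+O(\varepsilon^{1/3}).
$$

The common shift has size $O(\ell)$, so by (a) it weakens the matrix bound by at most a factor $\ell^{O(1)}$. The remainder changes the matrix by at most $\varepsilon^{1/3}\ell^{O(1)}$, which is negligible. Concatenating $\ell^{O(1)}$ intervals completes the proof. $\blacksquare$

**Lemma 3.** The weights (3) are determined by the past, and always satisfy

$$
\sum_t\omega_t^2\le\gamma|v|^2,\qquad \sum_t|\omega_t|\le\ell\sqrt\Delta\,|v| .
$$

On the event of Lemma 2, $\big|\sum_t\omega_tf_t-v\big|\le e^{-\ell^2/16}|v|$.

*Proof for Lemma 3.* The window length ensures $\gamma\Delta^3\le1/2$. Expanding (3) gives

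$$
|v_{t+1}|^2\le|v_t|^2-\omega_t^2/\gamma .
$$

Summation and Cauchy–Schwarz give the first two bounds.

On the event of Lemma 2, consider $\Delta$ consecutive days beginning at $s$. During these days, $|v_t-v_s|\le\gamma\Delta^2|v_s|$. Therefore

$$
\Big(\sum_t\langle f_t,v_t\rangle^2\Big)^{1/2}\ge|v_s|-\gamma\Delta^3|v_s|\ge\tfrac12|v_s| .
$$

Each such stretch multiplies $|v_t|^2$ by at most $1-\gamma/4$. There are at least $h/(2\Delta)$ stretches, so the final residual has squared norm at most $e^{-\ell^2/8}|v|^2$. That residual equals $v-\sum_t\omega_tf_t$. $\blacksquare$

We now analyze (4). On the event (6), for $t>2J$,

$$
D_t(\eta)=x_1+\varepsilon\sum_{l=1}^J\eta(1-\eta)^{l-1}u_{t-l}+O(e^{-cJ}).
$$

Expanding $Q_{p^n}$ to degree $K$ at $\theta^nx_1$ gives

$$
q_t^n(i)=\langle\beta^n,f_t\rangle+O((\varepsilon\ell)^{K+1}).
$$

The vector $\beta^n$ is determined by $i$, the type and $x_1$. It does not depend on $t$, and $|\beta^n|\le\ell^{O(1)}$. For a target of degree $j$ with $|v|\le\ell^{O(1)}$, write

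$$
Y^n=\psi^n+U^n+E^n, \tag{8}
$$

where

$$
\psi^n=\varepsilon^{-j}\langle\beta^n,v\rangle,\qquad
U^n=\varepsilon^{-j}\sum_t\omega_t\big(\mathbf 1\{X_t^n=i\}-q_t^n(i)\big).
$$

By Lemma 3, w.o.p. and simultaneously for all commuters and windows,

$$
|E^n|\le\varepsilon^{K+1-j}\ell^{O(1)},\qquad
|Y^n|+|\psi^n+U^n|\le\varepsilon^{-j}\ell^{O(1)}. \tag{9}
$$

The weights are determined by the past, and choices on a given day are conditionally independent. Conditionally on everything before the window, it follows that

$$
\mathbb EU^n=0,\qquad
\mathbb EU^nU^{n'}=0\quad(n\ne n'),\qquad
\mathbb E(U^n)^2\le\gamma|v|^2\varepsilon^{-2j}. \tag{10}
$$

The two identities in (10) are exact, even though each commuter affects later costs.

Fix a test function $g$. For each of its factors, $\psi^n$ is bounded and differs from the factor's value at the type of commuter $n$ by $O(|x_1|)$. For commuter $n$ and complete block $\mathcal B$, let $\Pi_{n,\mathcal B}$ be the product of the quantities $\psi^n+U^n$ over the windows.

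The degrees of the factors sum to at most $K$. By (9), $\Pi_{n,\mathcal B}$ differs from the product of the $Y^n$ by at most $\varepsilon$ times a power of $\ell$ depending on $g$. This tends to zero.

Condition on day 1, and apply (10) successively from the last window to the first. This shows that $\Pi_{n,\mathcal B}$ has mean $\prod\psi^n$, and that distinct pairs $(n,\mathcal B)$ give uncorrelated products. It also gives

$$
\mathbb E\,\Pi_{n,\mathcal B}^2\le C\Big(1+\frac{\Delta\ell^2}{L\varepsilon^2}\Big)^K .
$$

There are at least $NT/(2L)$ pairs, and $\mathcal I_K=(NT/L)(L\varepsilon^2)^K$. The conditional variance of the average is therefore at most

$$
\frac CN+\frac{C(\Delta\ell^2)^K}{\mathcal I_K}.
$$

Take $b=\max\{4b_0+3,\ K(b_0+2)+1\}$. Then the windows are long enough and the variance tends to zero. Hence $\hat g\to\int g\,d\mu$ in probability.

It remains to show that the test integrals determine the summary. For each $w$, choose distinct routes $i_w,i'_w\in R_w$. The definition of $B_{i,l}$ gives

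$$
\sum_w\big\langle p(i_w)B_{i'_w,l}-p(i'_w)B_{i_w,l},\ a_{i_w}-a_{i'_w}\big\rangle
=\theta\eta(1-\eta)^{l-1}\chi(p),
$$

where $\chi(p)=\sum_wp(i_w)p(i'_w)|a_{i_w}-a_{i'_w}|^2$ is bounded away from zero. Thus the test functions span all functions

$$
\theta^j(\eta\chi(p))^jP(p,\eta),\qquad 1\le j\le K,
$$

with $P$ a polynomial. Together with constants, they also span the polynomials in $p$. By the Stone–Weierstrass theorem, a population with the same test integrals as $\mu$ belongs to $[\mu]_K$.

At a net point nearest to $\mu$, the objective (5) tends to zero in probability. It therefore does so at $\hat\mu$. Every test integral of $\hat\mu$ converges in probability to that of $\mu$, and compactness gives $d_W(\hat\mu,[\mu]_K)\to0$. Averaging over the types proves the theorem. $\square$

### Proof for Theorem 2.

We first compare two fixed lists of commuters, and then pass to independent sampling.

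Call two finite groups *matched* if they have the same size, all their members share one value of $p$, and they have equal sums $\sum_n(\theta^n)^jg(\eta^n)$ for $1\le j\le K$ and every function $g$.

**Lemma 4.** Suppose $\mathcal I_{K+1}\le\ell^{-8K-9}$. Consider two sequences of lists of $N$ types from a fixed finite set, the first regular for a stable $\nu$. Suppose the lists can be partitioned into corresponding matched groups of bounded size. Run both systems from the equilibrium cost $c^*$ of $\nu$. Then the total variation distance between their data distributions tends to zero.

*Proof for Lemma 4.* Give the analyst extra information by revealing each commuter's group. In each block, assign labels within each group by an independent uniform permutation, and reveal the labeled choices. The original data are a function of these data. Let $P,P'$ be the two enlarged distributions, and let $\mathcal G_t$ be the information through day $t$.

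Let $P_0$ be the reference distribution in which commuters choose independently according to $p$, with costs generated by the same rule. For a group of size $m$ and a block $\mathcal B$, write $X_{t'}^{(k)}$ for the choice under label $k$. Define

$$
\Lambda_t(s)=\frac1{m!}\sum_\pi\prod_{k=1}^m\ \prod_{t'\in\mathcal B,\ t'\le t}
\frac{Q_p\big(s\,\theta^{\pi(k)}D_{t'}(\eta^{\pi(k)})\big)(X_{t'}^{(k)})}{p(X_{t'}^{(k)})}.
$$

Define $\Lambda'_t(s)$ from the matched group.

The rule generating costs from counts does not involve the types or the permutations, and $D_t(\eta)$ is a function of observed past costs. Hence $dP/dP_0$ on $\mathcal G_t$ is the product of $\Lambda_t(1)$ over all groups and blocks. The same holds for $P'$.

In particular, under $P$ and given $\mathcal G_{t-1}$, the groups choose independently. A group's choices have density $\Lambda_t(1)/\Lambda_{t-1}(1)$ relative to $p^{\otimes m}$. It follows that each ratio

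$$
Z_t=\Lambda'_t(1)/\Lambda_t(1)
$$

is a $P$-martingale with mean one.

*Step 1: cancellation.* The factor for label $k$ and member $n$ has an expansion

$$
1+\sum_{j\ge1}s^j(\theta^n)^jg_{k,j}(\eta^n),
$$

where the functions $g_{k,j}$ depend only on $p$ and the data. The coefficient of $s^j$ in $\Lambda_t$ is therefore a linear combination of sums

$$
\sum_{n_1,\dots,n_r\ \text{distinct}}\ \prod_{i=1}^r(\theta^{n_i})^{j_i}g_{k_i,j_i}(\eta^{n_i}),
\qquad j_i\ge1,\quad\sum_ij_i=j .
$$

By inclusion-exclusion over coincident indices, each such sum is a universal polynomial in sums of the form $\sum_n(\theta^n)^{j'}g(\eta^n)$ with $1\le j'\le j$. The groups are matched. Thus, for every data realization, $\Lambda_t-\Lambda'_t$ vanishes to order at least $K+1$ at $s=0$.

*Step 2: localization.* Since $T\ge L$, the hypothesis implies $L\varepsilon^2\le N^{-1/(K+1)}$. For each label, block, and learning rate $\eta$ in the finite type set, put

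$$
W_t=\sum_{t'\in\mathcal B,\ t'\le t}\big\langle\tilde a_{X_{t'}^{(k)}},D_{t'}(\eta)\big\rangle .
$$

Let $\tau$ be the first day on which $|x_t|>\varepsilon\ell^2$ or some $|W_t|>2\sqrt L\,\varepsilon\ell^3$. This is a stopping time for $(\mathcal G_t)$.

We claim that $P(\tau\le T)\to0$. Lemma 1 controls $x_t$. To control $W_t$, condition on the permutations. While earlier costs obey their bound, each increment is $O(\varepsilon\ell^2)$. Its conditional mean is $O(\varepsilon^2\ell^4)$, because $\sum_ip(i)\tilde a_i=0$.

The total drift in a block is thus $O(L\varepsilon^2\ell^4)=o(\sqrt L\,\varepsilon\ell^3)$. By Azuma's inequality, the martingale part exceeds $\sqrt L\,\varepsilon\ell^3$ in absolute value with probability at most $2e^{-c\ell^2}$. A union bound proves the claim.

*Step 3: an analytic bound.* Let $R=(\sqrt L\,\varepsilon\ell^4)^{-1}$, which tends to infinity. For $t\le\tau\wedge T$, allowing for the last increment,

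$$
|W_t|\le3\sqrt L\,\varepsilon\ell^3,\qquad |D_t(\eta)|\le\varepsilon\ell^2 .
$$

For complex $y$ in a fixed neighborhood of zero and $p(i)>0$, the following logarithm is analytic and satisfies

$$
\log\frac{Q_p(y)(i)}{p(i)}=-\langle\tilde a_i,y\rangle+O(|y|^2).
$$

For $|s|\le R$, all arguments $s\theta D_{t'}(\eta)$ lie in this neighborhood. The logarithm of each label's factor is bounded in modulus by

$$
C\big(R\sqrt L\,\varepsilon\ell^3+R^2L\varepsilon^2\ell^4\big)=O(1/\ell).
$$

Group sizes are bounded, so $\Lambda_t$ and $\Lambda'_t$ are analytic and equal to $1+O(1/\ell)$ on this disc. Step 1 and the Schwarz lemma give

$$
|Z_{\tau\wedge T}-1|\le2R^{-(K+1)}.
$$

*Step 4: summation.* For $Z\ge1/2$, we have $-\log Z\le-(Z-1)+(Z-1)^2$. Optional stopping removes the linear term. There are at most $2NT/L$ pairs of a group and a block. Hence, on $\mathcal G_{\tau\wedge T}$,

$$
\mathrm{KL}(P\,\|\,P')\le\frac{8NT}{L}R^{-2(K+1)}=8\,\mathcal I_{K+1}\ell^{8K+8}\le\frac8\ell .
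$$

For any event $\mathcal E\in\mathcal G_T$, the event $\mathcal E\cap\{\tau>T\}$ belongs to $\mathcal G_{\tau\wedge T}$. Pinsker's inequality now gives

$$
\mathrm{TV}(P,P')\le2\ell^{-1/2}+P(\tau\le T)\to0.\qquad\blacksquare
$$

**Lemma 5.** If $\mu,\mu'$ have the same $K$-summary, there are two finite lists of equal length whose empirical distributions are arbitrarily close to $\mu,\mu'$ and have exactly the same $K$-summary.

*Proof for Lemma 5.* Round $p$ and $\eta$ separately to fine finite nets. This changes both populations arbitrarily little and preserves equality of their summaries. Call a pair of net values $(p,\eta)$ a cell.

Choose two lists of length $n$ whose empirical distributions converge to the rounded populations as $n\to\infty$. The marginals of $p$ agree, so we may use equally many entries at each $p$ in both lists. In every cell, their sums of $\theta^j$ differ by $o(n)$ for $1\le j\le K$.

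Fix a small $\delta'>0$ and distinct values $\theta_1,\dots,\theta_K$ in $(\theta_{\min},\theta_{\max})$. In each cell of both lists, append $\lceil\delta'n\rceil$ copies of each value. The map

$$
(\theta_1,\dots,\theta_K)\longmapsto\Big(\sum_i\theta_i^j\Big)_{j=1}^K
$$

has a nonsingular Jacobian at this point, by the Vandermonde determinant. By the inverse function theorem, an $o(1)$ change of the appended values in the second list cancels the discrepancies exactly, cell by cell. Take $\delta'$ small and then $n$ large. $\blacksquare$

Let $\mathbf m,\mathbf m'$ be the count vectors of the lists from Lemma 5, on the union $\mathcal S$ of their supports. Splitting the lists by the value of $p$ produces matched groups. For an integer $r$, set

$$
\nu=\frac{r\mathbf m+\mathbf 1}{m_0},\qquad
\nu'=\frac{r\mathbf m'+\mathbf 1}{m_0},\qquad
m_0=r\|\mathbf m\|_1+|\mathcal S| .
$$

With sufficiently accurate lists and large $r$, these populations are stable and within $\delta$ of $\mu,\mu'$. They have the same support and the same equilibrium. Put

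$$
\mathbf s_N=\lfloor N/m_0\rfloor\,r(\mathbf m'-\mathbf m)=N(\nu'-\nu)+O(1).
$$

Consider a count vector $\mathbf n$ of total size $N$ with $|\mathbf n-N\nu|\le\sqrt N$. It contains $\lfloor N/m_0\rfloor r$ copies of $\mathbf m$. Replacing them by copies of $\mathbf m'$ gives $\mathbf n+\mathbf s_N$, and the remaining commuters form identical singleton groups.

Every sequence of such vectors is regular for $\nu$. By Lemma 4, the conditional data distributions therefore satisfy

$$
\mathrm{TV}(P_{\mathbf n},P_{\mathbf n+\mathbf s_N})\to0
$$

uniformly over these vectors.

There are at least $cN^{(|\mathcal S|-1)/2}$ such vectors. By Stirling's formula, each has multinomial probability at least $cN^{-(|\mathcal S|-1)/2}$ under $\nu$. The same bound holds for its shift under $\nu'$. The two mixtures thus place a fixed positive mass on paired components whose total variation distance tends to zero. Consequently,

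$$
\mathrm{TV}(P_\nu,P_{\nu'})\le1-c+o(1).\qquad\square
$$

### Proof for Theorem 3.

Suppose $\Psi$ depends only on the $K$-summary. The compact set $[\mu]_K$ lies in the open set of stable populations, and $\Psi$ is constant on it. Theorem 1 and continuity give $\Psi(\hat\mu)\to\Psi(\mu)$ in probability. The estimate may be set to zero when $\hat\mu$ is not stable.

Conversely, suppose $\mu'\in[\mu]_K$ and $\Psi(\mu')\ne\Psi(\mu)$. For small $\delta$, the populations in Theorem 2 satisfy $\Psi(\nu)\ne\Psi(\nu')$. A consistent estimator would distinguish them with both error probabilities tending to zero. This would force $\mathrm{TV}(P_\nu,P_{\nu'})\to1$, a contradiction. $\square$

### Proof for Theorem 4.

The response equals $\int\theta^kD^kQ_p(0)\,d\mu$. It is continuous and is determined by the $k$-summary. If $L\ge\ell^{b(k)}$ and $b'\ge b(k)$, part 1 follows from Theorem 3.

Suppose instead that $L<\ell^{b(k)}$. Use (3) and (4) with $K=k$ on the single window $(2J,T]$. Fix $y\in\mathbb R^d$. Let $v$ contain the values of the degree-$k$ monomials at $u_{t-1}=\dots=u_{t-J}=y$, and zeros elsewhere. Then $|v|^2\le CJ^k$, and in (8)

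$$
\psi^n=\frac{(\theta^n)^k\big(1-(1-\eta^n)^J\big)^k}{k!}\,
D^kQ_{p^n}(\theta^nx_1)[y,\dots,y](i).
$$

The average of the $Y^n$ uses only costs and daily counts. By (10), the average of the $U^n$ has variance at most

$$
\frac{C\Delta\ell^2J^k}{NT\varepsilon^{2k}}=\frac{C\Delta\ell^2J^kL^{k-1}}{\mathcal I_k}.
$$

For sufficiently large $b'(k)$, the window is long enough and this variance tends to zero. By (9), the remainders also tend to zero. Hence $k!\,N^{-1}\sum_nY^n$ consistently estimates $D^kF_\mu(0)[y,\dots,y](i)$. Finitely many directions determine the symmetric tensor, which proves part 1.

For part 2, we first find $p$ with $D^kQ_p(0)\ne0$. Suppose no such $p$ exists, and take $p$ in the relative interior of some $\mathcal P_w$. The identity $Q_{Q_p(y)}(y')=Q_p(y+y')$ shows that $D^kQ_p$ vanishes near zero. Being real analytic and bounded, $Q_p$ is then a constant polynomial. This is impossible because $R_w$ contains routes with distinct incidence vectors.

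Next, let $\lambda_k^+$ and $\lambda_k^-$ be the empirical distributions of

$$
\cos\frac{2\pi i}{k}\quad\text{and}\quad\cos\frac{(2i+1)\pi}{k},\qquad i=0,\dots,k-1,
$$

mapped affinely from $[-1,1]$ to $[\theta_{\min},\theta_{\max}]$. Before this mapping, the Chebyshev polynomials of degrees $1,\dots,k-1$ have mean zero under both. The polynomial of degree $k$ has means $1$ and $-1$. Thus the first $k-1$ moments of $\lambda_k^\pm$ agree, and their $k$th moments differ.

Fix a stable $\mu_0$. By openness, there is $t_0>0$ such that $(1-t_0)\mu_0+t_0\nu$ is stable for every population $\nu$. With $p$ chosen so that $D^kQ_p(0)\ne0$, and any $\eta$, put

$$
\mu^\pm=(1-t_0)\mu_0+t_0\,\delta_p\otimes\delta_\eta\otimes\lambda_k^\pm . \tag{11}
$$

These populations have the same $(k-1)$-summary and different $k$th-order responses. The "only if" direction of Theorem 3 proves part 2 once $b'\ge8k+1$. $\square$

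### Proof for Proposition 1.

*Part 1.* The moment is determined by the $k$-summary, and it differs between the populations (11). Apply the "if" direction of Theorem 3 with $K=k$, and the "only if" direction with $K=k-1$.

*Part 2.* Let $g$ be 1-Lipschitz on $\Theta$, normalized to vanish at one point. Then $g/\theta$ is uniformly Lipschitz in $\theta$. Jackson's approximation theorem gives a polynomial in $\theta$ of degree at most $K-1$, with uniform error at most $C/K$. Jackson's operator is linear and bounded, so the coefficients are continuous in $(p,\eta)$.

Multiplying by $\theta$ approximates $g$ within $C/K$ by a function $\sum_{j=1}^K\theta^jg_j(p,\eta)$. By Kantorovich duality, $[\mu]_K$ has diameter at most $C/K$. Theorem 1 gives the upper bound.

For the lower bound, use (11) with $k=K+1$, noting that $t_0$ does not depend on $k$. Test against the distance from $\theta$ to the support of $\lambda_k^+$. For large $k$, a fixed fraction of the nodes of $\lambda_k^-$ have angles in $[\pi/3,2\pi/3]$. Each of these lies at least $c/k$ from that support. Hence $d_W(\mu^+,\mu^-)\ge c/K$, with the constant adjusted for the finitely many small $k$.

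An attainable radius below half this distance would distinguish the populations supplied by Theorem 2 for sufficiently small $\delta$. This proves the lower bound.

*Part 3.* If $L\varepsilon^2\ge N^{-o(1)}$, then $L\ge N^{2/A-o(1)}$ and $\mathcal I_K\ge N^{1-o(1)}$ for every fixed $K$. Include the test functions of all orders in (5), estimating each with its own $K$. The proof of Theorem 1 and the diameter bound in part 2 give $\hat\mu\to\mu$ in probability.

If $L\varepsilon^2\le N^{-\delta}$, then $\mathcal I_{K+1}\le N^{1+A-\delta(K+1)}$. The third condition of Theorem 3 therefore holds for some fixed $K$.

By the Vandermonde determinant, there is a signed measure $\varsigma=\varsigma_+-\varsigma_-$ on $K+1$ sensitivities, with $\varsigma_++\varsigma_-$ a probability measure, such that

$$
\int\theta^jd\varsigma=0\quad(1\le j\le K),\qquad \int d\varsigma\ne0 .
$$

At a fixed $p$, form one population by placing $\varsigma_+$ at $\eta_{\min}$ and $\varsigma_-$ at $\eta_{\max}$. Form another by interchanging the two learning rates. Mix each with $\mu_0$ as in (11). The resulting stable populations have the same $K$-summary and different mean learning rates. Theorem 3 shows that the mean learning rate is not learnable. $\square$
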